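# On the Attainable Accuracy of Confidence Limits for Weighted Areas Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a confidence limit for a weighted area under the ROC curve can be calibrated, by the bootstrap or by any other method. We consider bounded weights and one-sided limits, possibly randomized, that fall within $O(n^{-1/2})$ of their target with probability bounded away from zero. Uniformly over continuous score distributions, coverage error $n^{-a+o(1)}$, $a>0$, is attainable if and only if polynomials of degree $k$ approximate the integrated weight within $k^{-1-2a+o(1)}$. Zero error is attainable if and only if the weight is a polynomial. In particular, the AUC has a randomized interval with exactly nominal coverage that agrees to first order with the usual Gaussian interval. For the partial AUC, the worst-case error cannot tend to zero. We also find the best exponent over Hölder classes of ROC curves, for weights that are smooth near the endpoints.

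## 1 Introduction

ROC curves originate in signal detection [9] and are now the standard description of a diagnostic test or scoring rule. Decisions are generally based on a weighted area under the curve [24], such as the AUC [6] or the partial AUC [8]; criteria that favor the top of a ranking serve the same purpose [5]. Confidence statements in the ROC space have been studied one procedure at a time. Pointwise intervals are analyzed in [10]. Bertail, Clémençon and Vayatis [1] compare the naive and smoothed bootstraps, and remark that their method extends to smooth summaries of the curve, with the AUC enjoying a better rate than the curve itself. This raises the question of which rates reflect the resampling scheme and which are imposed by the summary.

We answer this question for every bounded weight. The answer is expressed through the error $E_k(\Psi)$ of best approximation of the integrated weight $\Psi$ by polynomials of degree $k$. Among limits that are informative at the scale $n^{-1/2}$, the smallest worst-case coverage error over continuous distributions is
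$$\sqrt n\,E_{\sqrt n}(\Psi),$$
up to logarithmic factors in the degree and in the bound, and a superpolynomially small term. The lower bound holds for each individual weight and for all such limits. The upper bound is reached by an explicit randomized algorithm, which has no coverage error at all for polynomial weights.

Earlier minimax results on coverage error concern the mean [11] or a prescribed family of Wald intervals [3]. For the AUC, studentized procedures are asymptotically valid [2, 6], and their permutation versions are exact when the two score distributions coincide [4]. Matching observations in pairs gives finite-sample validity but loses efficiency [18]. Conservative and efficient intervals for a bounded mean are constructed in [17].

Several of our tools are borrowed. Iterated bootstrap bias correction goes back to [12], and its link with polynomial approximation is studied in [14]. Our calibration step uses confidence limits obtained by betting [23], with stakes recalculated from the current capital [22] and chosen by the Gaussian hedging argument of [19]. Analytic continuation of power functions is Linnik's method [15]. To our knowledge, the converse theorems and the resulting characterizations are new.

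Section 2 fixes the framework. Section 3 gives the algorithm, the theorems and some examples, and Section 4 discusses their meaning and scope. Proofs are in the Appendix.

## 2 Background

### 2.1 Assumptions and notation

We observe independent samples of $n_-$ negative scores $Z_i^-$ with cdf $H$ and $n_+$ positive scores $Z_i^+$ with cdf $G$. The class sizes are deterministic, $n=n_-+n_+$, and $n_+/n\to p\in(0,1)$ in asymptotic statements. The set of all pairs of continuous cdfs is denoted by $\mathcal M_0$. The standard normal cdf and density are $\Phi$ and $\varphi$. Positive constants $c,C$ may change from line to line and never depend on $(H,G)$.

**Weighted areas.** Let $\mathrm{ROC}(\alpha)=1-G(H^{-1}(1-\alpha))$, and let $w$ be a bounded probability density on $(0,1)$. Since $\mathrm{ROC}(\alpha)=\mathbb P(H(Z^+)\ge1-\alpha)$, the weighted area is
$$\theta=\int_0^1\mathrm{ROC}(\alpha)w(\alpha)\,d\alpha=\int\Psi(H)\,dG,\qquad \Psi(u)=\int_{1-u}^1w(\alpha)\,d\alpha .$$
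The AUC corresponds to $w=1$. For a function $F$ on $[0,1]$, put $E_k(F)=\inf_{\deg P\le k}\|F-P\|_\infty$.

**Coverage error.** Fix $\epsilon\in(0,1)$. A *limit* is a statistic $L$ with values in $[-\infty,\infty]$, which may use independent randomization. Its coverage error on a class $\mathcal M\subset\mathcal M_0$ is
$$\Delta_n(L,\mathcal M)=\sup_{(H,G)\in\mathcal M}\big|\mathbb P(L>\theta)-\epsilon\big|.$$
Choosing $L=\pm\infty$ by a coin toss gives zero error, so some restriction is needed. A sequence of limits is *informative* on $\mathcal M$ if, for some $A\ge2$ and all large $n$,
$$\inf_{(H,G)\in\mathcal M}\mathbb P\big(\sqrt n\,|L-\theta|\le A\big)\ge1/A.\tag{1}$$
This is weaker than uniform root-$n$ consistency.

### 2.2 Asymptotic law - Gaussian approximation

Let $\widehat\theta=\int\Psi(\widehat H)\,d\widehat G$, where hats denote empirical cdfs. When $w$ is continuous on $[0,1]$, one has the classical expansion
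$$\widehat\theta-\theta=\int\Psi(H)\,d(\widehat G-G)+\int\Psi'(H)(\widehat H-H)\,dG+o_{L^2}(n^{-1/2}),\tag{2}$$
uniformly on $\mathcal M_0$ (see A.2). The asymptotic variance of $\sqrt n(\widehat\theta-\theta)$ is
$$\sigma^2=\frac{\operatorname{var}\Psi(H(Z^+))}{p}+\frac{\operatorname{var}\int_{Z^-}^\infty\Psi'(H)\,dG}{1-p}.$$
We call $L$ *efficient* on $\mathcal M$ if it agrees to first order with the Gaussian limit, that is, if uniformly on $\mathcal M$,
$$L=\widehat\theta+\sigma\,\Phi^{-1}(\epsilon)/\sqrt n+o_{\mathbb P}(n^{-1/2}).$$

## 3 Calibrating weighted areas

### 3.1 The Algorithm

Two operators are needed. The first replaces $\Psi$ by a polynomial. Write $\Psi(\sin^2(\vartheta/2))=\sum_{j\ge0}c_j\cos j\vartheta$, and fix an even $C^\infty$ function $\eta$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $\Psi_k$, of degree at most $2k$, by
$$\Psi_k(\sin^2(\vartheta/2))=\sum_j\eta(j/k)\,c_j\cos j\vartheta .$$
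In the variable $\vartheta$ this is convolution with a rescaled Schwartz function. It preserves polynomials of degree at most $k$, so
$$\|\Psi-\Psi_k\|_\infty\le CE_k(\Psi).\tag{3}$$
The second is the Bernstein operator $B_bf(u)=\mathbb Ef(\mathrm{Bin}(b,u)/b)$, the bootstrap expectation of a function of a proportion.

The algorithm has one tuning parameter, an integer $N\to\infty$ with $N=o(n)$. Put $m=n/N$, $\tau=1/\log N$ and $N_0=\lceil\sqrt N\rceil$.

1. **Blocks.** Form $N$ main blocks and $N_0$ pilot blocks, all disjoint. Each contains $b=\lfloor n_-/(N+N_0)\rfloor$ negatives and $\lfloor n_+/(N+N_0)\rfloor$ positives.

2. **Iterated bias correction.** With $k=\lfloor\sqrt b/4\rfloor$, let $q=\sum_{i\ge0}(I-B_b)^i\Psi_k$. In block $j$, compute $X_j=\int q(\widehat H_j)\,d\widehat G_j$. Let $\widehat\varsigma^{\,2}$ be $m$ times the sample variance of the pilot values, and set $V_j=\widehat\varsigma^{\,2}(1-j/N)+\tau^2$.

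3. **Calibration.** For $t\in\mathbb R$, let $\xi_j(t)$ be $\sqrt m(X_j-t)$ clipped to $[-N^{1/4},N^{1/4}]$. Starting from $W_0(t)=\epsilon$, run through the main blocks:
$$W_j(t)=W_{j-1}(t)+\lambda_j(W_{j-1}(t))\,\frac{\xi_j(t)}{\sqrt N},$$
$$\lambda_j(x)=\min\Big\{\frac{\varphi(\Phi^{-1}(x))}{\sqrt{V_{j-1}}},\ N^{1/4}x,\ N^{1/4}(1-x)\Big\}.$$

4. **Output.** Draw $U$ uniformly on $(0,1)$ and return $L_\epsilon=\sup\{t:W_N(t)>U\}$.

**Remark 1** *(ON INTERVALS) With a common $U$, the limit $L_\epsilon$ is nondecreasing in $\epsilon$. Thus $[L_{\epsilon/2},L_{1-\epsilon/2})$ is an equal-tailed interval whose coverage error is at most the sum of those of its endpoints.*

**Remark 2** *(ON THE AUC) For $w=1$, one may take $q(u)=u$ and $N=\lceil n^{2/3}\rceil$. The $X_j$ are then Mann–Whitney statistics. The resulting limit is efficient, and its coverage is exact as soon as the blocks contain observations of both classes.*

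### 3.2 Asymptotic analysis

We first bound the error of the Algorithm.

**Theorem 1** (ATTAINABLE ACCURACY) *Let $w$ be bounded, let $\mathcal M\subset\mathcal M_0$, and put*
$$e_n=\sup_{\mathcal M}\Big|\int(\Psi-\Psi_k)(H)\,dG\Big|\le CE_k(\Psi).$$

*(i) For large $n$, $\ \Delta_n(L_\epsilon,\mathcal M)\le\sqrt n\,e_n\log N+Ce^{-c\sqrt N}$.*

*(ii) If $\sqrt n\,e_n\to0$, then $L_\epsilon$ is informative on $\mathcal M$. If moreover $w$ is continuous on $[0,1]$, it is efficient on $\mathcal M$.*

*(iii) If $w$ is a polynomial and $N=\lceil5n^{2/3}\rceil$, then $L_\epsilon$ is informative and efficient on $\mathcal M_0$, and $\Delta_n(L_\epsilon,\mathcal M_0)=0$ as soon as $k\ge\deg\Psi$.*

The choice $N=\lceil\log^3n\rceil$ gives $k\asymp\sqrt n/\log^{3/2}n$ and makes the last term of (i) smaller than any power of $n$. The next result shows that no method does essentially better.

**Theorem 2** (CONVERSE) *Let $w$ be bounded and $A\ge2$. There are constants $c,C,n_0$, depending only on $A$ and $\|w\|_\infty$, with the following property. For $n\ge n_0$, every limit satisfying (1) on $\mathcal M_0$ obeys*
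$$\Delta_n(L,\mathcal M_0)\ge c\sqrt n\,E_k(\Psi)-Ce^{-ck/\sqrt n}\qquad\text{for all integers }k\ge\sqrt n .$$

Exact coverage can be characterized at each sample size. Here we also allow $w(\alpha)d\alpha$ to be replaced by any probability measure $\mu$ on $(0,1)$, with $\Psi(u)=\mu([1-u,1))$. This includes a single ordinate $\mathrm{ROC}(\alpha)$.

**Theorem 3** (EXACT LIMITS) *Fix $n_-,n_+\ge1$. The following are equivalent.*

*(a) Some limit has $\Delta_n(L,\mathcal M_0)=0$ and satisfies $\mathbb P(0<L<1)>0$ whenever $\theta=1/2$.*

*(b) $\Psi$ is a polynomial of degree at most $n_-$.*

These theorems classify the bounded weights, which we identify up to null sets.

**Corollary 1** (CLASSIFICATION) *Let $w$ be bounded and $a>0$. There is a sequence of limits, informative on $\mathcal M_0$, whose coverage error on $\mathcal M_0$*

*(i) tends to zero, if and only if $E_k(\Psi)=o(1/k)$;*

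*(ii) is at most $n^{-a+o(1)}$, if and only if $E_k(\Psi)\le k^{-1-2a+o(1)}$;*

*(iii) decays faster than every power of $n$, if and only if $w\in C^\infty[0,1]$;*

*(iv) is zero for all large $n$, if and only if $w$ is a polynomial.*

*In each case the limits can be taken efficient if $w$ is continuous on $[0,1]$.*

We next ask how much is gained when the curve is smooth, as the smoothed bootstrap presupposes. Fix $\beta\ge1$ and $D>0$. Let $\|\cdot\|_{\beta-1}$ be the Hölder norm of order $\beta-1$, or the essential supremum if $\beta=1$. Let $\mathcal M_\beta$ consist of the pairs whose ROC curve is Lipschitz on the open interval $(0,1)$, with $\|\mathrm{ROC}'\|_{\beta-1}\le D$ there. The one-sided limits of the curve at $0$ and $1$ are not prescribed. The case $\beta=1$ corresponds to the bounded slope assumption of [1].

Write $\nabla_t^J$ for the $J$th forward difference with step $t$. The relevant regularity of the summary is
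$$\gamma=\sup\Big\{g:\ \int_0^{1-Jt}|\nabla_t^J\Psi(u)|\,du=O(t^g)\text{ as }t\downarrow0,\text{ for some }J\Big\}\in[1,\infty].$$

**Theorem 4** (SMOOTH CURVES) *Let $w$ be bounded, and $C^\infty$ on neighborhoods of $0$ and $1$ in $[0,1]$. Suppose $\beta+\gamma>2$. The supremum of the exponents $a$ for which some sequence, informative on $\mathcal M_\beta$, has $\Delta_n(L,\mathcal M_\beta)=O(n^{-a})$ is*
$$(\beta+\gamma-2)/2 .$$
*The Algorithm with $N=\lceil\log^3n\rceil$ attains every smaller exponent, without knowledge of $\beta$ or $D$.*

### 3.3 Examples

Classical results of Bernstein give $E_k(u^\nu)\asymp k^{-2\nu}$ for noninteger $\nu>0$, and $E_k((u-u_0)_+^{\nu})\asymp k^{-\nu}$ for $\nu>0$ and $0<u_0<1$; see [20]. They yield Table 1. For the partial AUC over $\mathcal M_0$, apply Theorem 2 with $k=\lceil K\sqrt n\rceil$ and a large constant $K$.

Table 1: Best coverage error of informative limits ($0<\alpha_0<1$).

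| Weight, up to normalization | Over $\mathcal M_0$ | Best exponent over $\mathcal M_\beta$ |
|---|---|---|
| $1$ (AUC), or a polynomial | $0$ | $\infty$ |
| $e^{-\nu\alpha}$, $\nu>0$ | superpolynomially small, never $0$ | $\infty$ |
| $(1-\alpha)^{\nu-1}$, noninteger $\nu>1$ | $n^{1/2-\nu+o(1)}$ | not covered by Theorem 4 |
| $(\alpha_0-\alpha)_+^\nu$, $\nu>0$ | $n^{-\nu/2+o(1)}$ | $(\beta+\nu)/2$ |
| $\mathbb I\{\alpha\le\alpha_0\}$ (partial AUC) | bounded away from $0$ | $\beta/2$ |

## 4 Discussion

The degree $\sqrt n$ has a simple explanation. Move some negative mass from one side of a group of positives to the other. The target changes by a multiple of $\Psi$, while the probability of any event changes analytically on the scale $n^{-1/2}$. The change in the target can be offset by moving positive mass, which acts linearly. Constant coverage therefore forces the graph of $\Psi$ to follow a level curve of an analytic function, and such curves are close to polynomials of degree about $\sqrt n$.

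**The role of smoothing.** Theorem 4 shows that the regularity of the curve and that of the weight add. With only a bounded slope, no informative limit for the partial AUC improves on the exponent $1/2$, whatever smoothing or studentization is used. For the AUC, smoothness is unnecessary.

**The nonparametric Behrens–Fisher problem.** Take the limit of Remark 2 and reject when $L_\epsilon>1/2$. The rejection probability is exactly $\epsilon$ for every continuous pair with AUC $1/2$, and at most $\epsilon$ when the AUC is smaller. When $\sigma$ stays away from zero, the local asymptotic power is that of the studentized Mann–Whitney test.

**Scope.** The lower bounds are worst-case statements about each tail. They do not exclude better rates at a fixed distribution, or cancellation between the two tails of an interval. Logarithmic factors are left undetermined, and we do not treat simultaneous bands. Finally, the Algorithm depends on the order of the data and on $U$. For efficient limits this dependence is asymptotically negligible, but we have not studied its size in small samples.

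## Appendix: Proofs

### A.1 Facts from approximation theory

We use the following results; see [7, 20] for T1–T4 and [21] for T5.

- **T1** (Jackson). $E_k(F)\le C\|F'\|_\infty/k$ for Lipschitz $F$, and $E_k(F)=o(1/k)$ for $F\in C^1[0,1]$. In $L^1$ or $L^\infty$, a continuous periodic $f$ is within $C_J\sup_{t\le1/k}\|\nabla_t^Jf\|$ of a trigonometric polynomial of degree $k$.
- **T2** (Favard). A $2\pi$-periodic $f$ with Lipschitz $f^{(r-1)}$ is uniformly within $\frac\pi2k^{-r}\|f^{(r)}\|_\infty$ of a trigonometric polynomial of degree $k$.
- **T3** (Bernstein, Markov). In degree $d$, trigonometric polynomials satisfy $\|T''\|_\infty\le d^2\|T\|_\infty$, and algebraic polynomials on $[0,1]$ satisfy $\|P'\|_\infty\le2d^2\|P\|_\infty$.
- **T4** (Bernstein). If $\|F\|_\infty\le1$ and $E_k(F)\le Ck^{-\kappa}$ with $\kappa>0$ noninteger, the $C^\kappa$ norm of $F$ on $[1/4,3/4]$ is bounded in terms of $C$ and $\kappa$. Also, $F\in C^\infty[0,1]$ if and only if $E_k(F)$ decays faster than every power.
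- **T5** (invariance of the Besov spaces $B^g_{1,\infty}$). For a function compactly supported in an open interval, the index $\gamma$ is unchanged by a $C^\infty$ diffeomorphism of that interval onto another.

### A.2 Proof of Theorem 1

**Step 1: the block statistics.** Let $P$ have degree at most $d$, and put $T(\vartheta)=P(u)$ with $u=\sin^2(\vartheta/2)$. Then $T''=u(1-u)P''+\frac12P'\cos\vartheta$, so T3 gives
$$\|u(1-u)P''\|_\infty\le2d^2\|P\|_\infty .$$
For $z$ between $u$ and $y$, we have $|y-z|/(z(1-z))\le|y-u|/(u(1-u))$. Taylor's formula therefore yields
$$|P(y)-P(u)-P'(u)(y-u)|\le2d^2\|P\|_\infty\frac{(y-u)^2}{u(1-u)}.$$
Taking $y=\mathrm{Bin}(b,u)/b$ gives $\|(I-B_b)P\|_\infty\le(2d^2/b)\|P\|_\infty$.

The operator $B_b$ does not increase degrees, and $2d^2/b\le1/2$ for $d=2k$. Hence the series defining $q$ converges, $B_bq=\Psi_k$, and
$$\|q\|_\infty\le2\|\Psi_k\|_\infty,\qquad \|q-\Psi\|_\infty\le2\|\Psi-B_b\Psi\|_\infty+5\|\Psi-\Psi_k\|_\infty .\tag{4}$$
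By (3) and T1, the last bound is $O(b^{-1/2})$. It is $o(b^{-1/2})$ if $w$ is continuous.

Given a positive score $z$, the count $b\widehat H_j(z)$ is $\mathrm{Bin}(b,H(z))$. Thus
$$\mathbb EX_j=\theta_k:=\int\Psi_k(H)\,dG .$$
Moreover,
$$|X_j-\theta|\le\|q-\Psi\|_\infty+\|w\|_\infty\|\widehat H_j-H\|_\infty+\|\widehat G_j-G\|_\infty .$$
Both class sizes in a block are of order $m$. The Dvoretzky–Kiefer–Wolfowitz inequality [16], $\mathbb P(\sqrt b\|\widehat H_j-H\|_\infty>x)\le2e^{-2x^2}$, and its analogue for $\widehat G_j$ give
$$\mathbb P(\sqrt m\,|X_j-\theta|>x)\le Ce^{-cx^2}.\tag{5}$$

**Step 2: coverage.** The function $\lambda_j$ is concave, nonnegative and at most $N^{1/4}\min(x,1-x)$, so it is $N^{1/4}$-Lipschitz. For $|\xi|\le N^{1/4}$, the map $x\mapsto x+\lambda_j(x)\xi/\sqrt N$ is therefore nondecreasing and fixes $0$ and $1$. It is also nondecreasing in $\xi$.

By induction, $W_N(t)$ lies in $[0,1]$, is continuous and nonincreasing in $t$, and is nondecreasing in $\epsilon$. In particular $\{L_\epsilon>t\}=\{W_N(t)>U\}$. Each block is independent of the pilot and of the earlier blocks, so
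$$\mathbb P(L_\epsilon>\theta)-\epsilon=\frac{\mathbb E\xi_1(\theta)}{\sqrt N}\sum_{j=1}^N\mathbb E\lambda_j(W_{j-1}(\theta)).\tag{6}$$
Here $0\le\lambda_j\le\log N$, and (5) gives $|\mathbb E\xi_1(\theta)|\le\sqrt m\,e_n+Ce^{-c\sqrt N}$. This proves (i).

In case (iii), $\Psi_k=\Psi$, so $e_n=0$. Also $|X_j-\theta|\le3$ and $3\sqrt m\le N^{1/4}$. No clipping occurs at $t=\theta$, and (6) vanishes. The same holds in Remark 2, where $|X_j-\theta|\le1$ and $\sqrt m\le N^{1/4}$. It remains to prove (ii).

**Step 3: location of the limit.** All estimates in this step are uniform in $(H,G)$. Put $\varsigma^2=m\operatorname{var}X_1$. Fix $x\in\mathbb R$ and take $t=\theta_k+x/\sqrt n$. By (5), the $\xi_j$ have bounded fourth moments, none is clipped with probability tending to one, and
$$\mathbb E\xi_j^2=\varsigma^2+O(1/N),\qquad\widehat\varsigma^{\,2}=\varsigma^2+O_{\mathbb P}(N^{-1/4}).$$

Let $Y_j=\sqrt{V_j}\,\Phi^{-1}(W_j(t))$. Fix $K$, let $T$ be the first index with $|Y_j|>K$, and work on the event $\{\widehat\varsigma\le K\}$. For $1\le j\le T\wedge N$, put
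$$z=Y_{j-1}/\sqrt{V_{j-1}},\qquad\delta=\xi_j/\sqrt{NV_{j-1}} .$$
Then $|z|\le K/\tau$ and $(1+|z|)|\delta|\to0$ uniformly. Since $\varphi(z)\le(1+|z|)\Phi(-|z|)$, the minimum defining $\lambda_j$ is attained by its first term for large $N$. Hence $W_j=\Phi(z)+\varphi(z)\delta$.

The function $h(\delta)=\Phi^{-1}(\Phi(z)+\varphi(z)\delta)$ satisfies $h'=e^{(h^2-z^2)/2}$, $h''=hh'^2$ and $h'''=(1+2h^2)h'^3$. In the present range $h'$ is bounded, so
$$h(\delta)=z+\delta+z\delta^2/2+O((1+z^2)|\delta|^3).$$
Multiplying by $\sqrt{V_j}=\sqrt{V_{j-1}}\,\{1-\widehat\varsigma^{\,2}/(2NV_{j-1})+O(N^{-2}\tau^{-4})\}$, we obtain
$$Y_j-Y_{j-1}=\frac{\xi_j}{\sqrt N}+\frac{Y_{j-1}(\xi_j^2-\widehat\varsigma^{\,2})}{2NV_{j-1}}+O\Big(\frac{1+|\xi_j|^3}{\tau^4N^{3/2}}\Big).$$

Sum up to any index $j\le T\wedge N$. The remainders contribute $O_{\mathbb P}(\tau^{-4}N^{-1/2})$. With $\mathbb E\xi_1^2$ in place of $\widehat\varsigma^{\,2}$, the middle terms form a stopped martingale of variance $O(\tau^{-4}/N)$, and this replacement costs $O_{\mathbb P}(\tau^{-2}N^{-1/4})$. Doob's inequality gives
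$$\max_{j\le T\wedge N}\Big|Y_j-Y_0-N^{-1/2}\sum_{i\le j}\xi_i\Big|=o_{\mathbb P}(1).$$
The variables $\widehat\varsigma$, $Y_0$ and the maximal normalized partial sum are tight and do not depend on $K$. Letting $K\to\infty$ removes the stopping, and
$$Y_N=S-x+o_{\mathbb P}(1),\qquad S=\sqrt n(\bar X-\theta_k)+\varsigma\,\Phi^{-1}(\epsilon),$$
where $\bar X$ is the mean over the main blocks.

Now $L_\epsilon>t$ if and only if $Y_N>\tau\Phi^{-1}(U)$, and $\tau\to0$. Since $S$ is tight, applying this on finer and finer finite grids of values of $x$ gives
$$\sqrt n(L_\epsilon-\theta_k)=S+o_{\mathbb P}(1).\tag{7}$$
Thus $L_\epsilon$ is informative when $\sqrt n\,e_n\to0$.

**Step 4: efficiency.** Let $w$ be continuous, with modulus of continuity $\omega$. The remainder in (2) has two parts. The first is a Taylor remainder bounded by $\|\widehat H-H\|_\infty\,\omega(\|\widehat H-H\|_\infty)$. The second is $\int\Psi'(H)(\widehat H-H)\,d(\widehat G-G)$, whose second moment is $O(1/(n_-n_+))$. This proves (2).

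Apply (2) within each block and use (4). Then $X_j-\theta_k$ equals its linear part plus a centered remainder of variance $o(1/m)$, independently across blocks. The main blocks contain a fraction $1-o(1)$ of each sample. Consequently $\varsigma^2=\sigma^2+o(1)$ and $\sqrt n(\bar X-\theta_k)=\sqrt n(\widehat\theta-\theta)+o_{\mathbb P}(1)$. Efficiency follows from (7). ∎

### A.3 Proof of Theorem 2

We prove a more general statement, which is also needed for Theorem 4. Let $H^0,H^1$ be continuous laws carried by a bounded interval. Let $G^0$ and $G^1$ be continuous laws lying to the left and to the right of that interval, and let $G^*$ be any continuous law. For $s,t\in[0,1]$, put
$$H_s=(1-s)H^0+sH^1,\qquad G_t=\tfrac12G^*+\tfrac12\{(1-t)G^0+tG^1\}.$$
Then $2\theta(H_s,G_t)=F(s)+t$, where $F(s)=\theta(H_s,G^*)$ is $\|w\|_\infty$-Lipschitz.

**Proposition 1** *Suppose $\mathcal M$ contains all pairs $(H_s,G_t)$ and $L$ satisfies (1) on $\mathcal M$. Put $\Delta=\Delta_n(L,\mathcal M)$. For $n\ge n_0$ and $k\ge\sqrt n$,*
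$$\sqrt n\,E_k(F)\le C\big(\Delta+e^{-ck/\sqrt n}\big),$$
*where $c,C,n_0$ depend only on $A$ and $\|w\|_\infty$.*

Theorem 2 follows by placing $H^1,G^*,H^0$ on disjoint intervals in this order, so that $F=\Psi$.

*Proof.* By T1, $\sqrt nE_k(F)\le C$. We may therefore assume that $\Delta$ is below a small constant.

**Step 1: analyticity.** Let $f(\vartheta)=F(\sin^2(\vartheta/2))$ and fix $\vartheta_0\in\mathbb R$. Write $\mathbb P_{x,y}$ for the law of the data when
$$s=\sin^2(\vartheta/2),\qquad\vartheta=\vartheta_0+x/\sqrt n,\qquad t=\tfrac12+y/\sqrt n .$$
The probability of any event $\mathcal A$ is a polynomial in $(s,t)$, so it extends to an entire function of $(x,y)$. For complex arguments, $|s|+|1-s|=\cosh(\operatorname{Im}\vartheta)$. Also $|t|+|1-t|\le1+4(\operatorname{Im}t)^2$ when $\operatorname{Re}t\in[1/4,3/4]$. Bounding the total variation of the complex product measure gives
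$$|\mathbb P_{x,y}(\mathcal A)|\le\exp\{(\operatorname{Im}x)^2/2+2(\operatorname{Im}y)^2\}\qquad\text{for }|\operatorname{Re}y|\le\sqrt n/4 .$$
By Cauchy's inequalities, all first and second partial derivatives are bounded by an absolute constant $C_0$ on the region $|\operatorname{Im}x|,|\operatorname{Im}y|\le1$, $|\operatorname{Re}y|\le\sqrt n/4-1$. For $n\ge n_0$, this region contains every point used below.

Put
$$\ell=\sqrt n\{2L-f(\vartheta_0)-\tfrac12\},\qquad g(x)=\sqrt n\{f(\vartheta)-f(\vartheta_0)\},\qquad\pi_v(x,y)=\mathbb P_{x,y}(\ell>v).$$
In these coordinates the target is $g(x)+y$. Hence, for real arguments,
$$|\pi_v(x,v-g(x))-\epsilon|\le\Delta.\tag{8}$$

**Step 2: a level at which the derivative is not small.** Let $0<h\le1$, and cover $[-2A,2A]$ by at most $5A/h$ cells $(v,v+h]$ with $|v|\le2A+1$. By (1), one of them has $\mathbb P_{0,0}(v<\ell\le v+h)\ge h/(5A^2)$.

The data can be generated from $n_+$ Bernoulli($t$) labels by a mechanism that does not depend on $t$. Under $t$, the likelihood ratio of $1/2$ to $t$ for these labels has third moment
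$$\big[\{t^{-2}+(1-t)^{-2}\}/8\big]^{n_+}\le e^{Cy^2}.$$
Hölder's inequality gives $\mathbb P_{0,0}(\mathcal A)\le C\,\mathbb P_{0,v+h}(\mathcal A)^{2/3}$. Using (8) at the levels $v$ and $v+h$, we obtain, with $c_1$ depending only on $A$,
$$\begin{aligned}c_1h^{3/2}&\le\pi_v(0,v+h)-\pi_{v+h}(0,v+h)\\&\le\pi_v(0,v+h)-\pi_v(0,v)+2\Delta\\&\le h\,\partial_y\pi_v(0,v)+C_0h^2+2\Delta .\end{aligned}$$
Fix $h$ so that $C_0h^2\le c_1h^{3/2}/4$, and assume $\Delta\le c_1h^{3/2}/8$. Then
$$Q:=\partial_y\pi_v(0,v)\ge c_2:=c_1\sqrt h/2 .$$

**Step 3: local approximation.** Put $\rho=\min\{1,c_2/(4C_0)\}$. Choose $d\in(0,\rho]$ with $C_0d/c_2\le\rho/2$ and $d\|w\|_\infty\le\rho$. For complex $|x|\le d$, consider
$$y\longmapsto y-\{\pi_v(x,y)-\pi_v(0,v)\}/Q .$$
On the disc $|y-v|\le\rho$, its derivative has modulus at most $1/2$, and it moves the center by at most $\rho/2$. It is thus a contraction of the disc. Its fixed point $y(x)$ is holomorphic in $x$, as a uniform limit of holomorphic iterates.

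For real $|x|\le d$, the point $v-g(x)$ lies in the disc. By (8) it is moved by at most $2\Delta/c_2$, so $|v-g(x)-y(x)|\le4\Delta/c_2$.

Set $f_{\vartheta_0}(\vartheta)=f(\vartheta_0)+\{v-y(x)\}/\sqrt n$. This function is holomorphic on the disc of radius $d/\sqrt n$ about $\vartheta_0$, and
$$|f_{\vartheta_0}-f(\vartheta_0)|\le n^{-1/2}\ \text{ on the disc},\qquad|f_{\vartheta_0}-f|\le C\Delta n^{-1/2}\ \text{ on its real diameter}.\tag{9}$$

**Step 4: gluing.** We use the standard cutoffs of [13, Chapter 1]. Let $\delta=2\pi/\lceil4\pi\sqrt n/d\rceil$ and $r=\lfloor k\delta/(3e)\rfloor$. If $r=0$, then $k\le C\sqrt n$ and T1 suffices.

Otherwise, let $\chi$ be the indicator of $[-\delta/2,\delta/2]$ convolved $r$ times with the uniform density on $[-\delta/(2r),\delta/(2r)]$. It is nonnegative and supported in $[-\delta,\delta]$. Its translates by $\delta\mathbb Z$ sum to one, and $\|\chi^{(i)}\|_\infty\le(2r/\delta)^i$ for $i\le r$. Choose the local approximations periodically and set
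$$\widetilde f(\vartheta)=\sum_j\chi(\vartheta-j\delta)f_{j\delta}(\vartheta).$$
By (9), $\|\widetilde f-f\|_\infty\le C\Delta/\sqrt n$.

To bound $\widetilde f^{(r)}$ at a point $\vartheta_*$, subtract the constant $f(\vartheta_*)$ from every $f_{j\delta}$. At most three terms contribute. For each of them, (9) and Cauchy's inequality bound the $i$th derivative of $f_{j\delta}-f(\vartheta_*)$ at $\vartheta_*$ by $Cn^{-1/2}(r/\delta)^i$, for $0\le i\le r$. Leibniz's rule gives
$$\|\widetilde f^{(r)}\|_\infty\le Cn^{-1/2}(3r/\delta)^r .$$
By T2, $\widetilde f$ is within $Cn^{-1/2}e^{-r}$ of a trigonometric polynomial of degree $k$. Since $f$ is even, the even part of that polynomial approximates $f$ at least as well. This even part is an algebraic polynomial of degree at most $k$ in $s$. Finally $r\ge ck/\sqrt n-1$. ∎

### A.4 Proof of Theorem 3

**(b) implies (a).** Write $\Psi(u)=\sum_i a_i\binom{n_-}{i}u^i(1-u)^{n_--i}$. Let $X=a_J$, where $J$ counts the negatives below $Z_1^+$. Then $X$ is bounded and $\mathbb EX=\theta$. Put $L=X+(\epsilon-U)/c$ with $c>0$ small. For all $t\in[0,1]$,
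$$\mathbb P(L>t)=\epsilon+c(\theta-t),$$
which gives (a).

**(a) implies (b).** Let $K=n_-+1$. Take uniform laws on disjoint intervals, ordered from left to right as
$$G^0,\ H^0,\ G^1,\ H^1,\ \dots,\ G^K,\ H^K,\ G^{K+1}.$$
For $0=s_0<s_1<\dots<s_K<s_{K+1}=1$, and nonnegative $t,a_1,\dots,a_K$ with sum at most one, put
$$H=\sum_{i=0}^K(s_{i+1}-s_i)H^i,\qquad G=\Big(1-t-\sum_ia_i\Big)G^0+\sum_{i=1}^Ka_iG^i+tG^{K+1}.$$
Then $\theta=t+\sum_ia_i\Psi(s_i)$. The function $\pi_v(s,t,a)=\mathbb P(L>v)$ is a polynomial, of total degree at most $n_-$ in $s=(s_1,\dots,s_K)$.

For $0<v<1$ and small $a$, exactness gives $\pi_v(s,v-\sum_ia_i\Psi(s_i),a)=\epsilon$. Differentiating in $a_i$ at $a=0$, we find
$$Q_v(s)\Psi(s_i)=P_{v,i}(s),\tag{10}$$
where $Q_v(s)=\partial_t\pi_v(s,v,0)$ and $P_{v,i}(s)=\partial_{a_i}\pi_v(s,v,0)$ are polynomials of degree at most $n_-$.

We claim that for each $s$, some $v$ has $Q_v(s)\ne0$. Otherwise, exactness and T3 give, uniformly for $0<v<v+h<1$,
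$$\mathbb P_{s,v+h,0}(v<L\le v+h)=\pi_v(s,v+h,0)-\pi_v(s,v,0)=O(h^2).$$
For $t$ in a compact subinterval of $(0,1)$, the laws $\mathbb P_{s,t,0}$ have mutually bounded likelihood ratios. Sum over $O(1/h)$ cells and let $h\to0$. This gives $\mathbb P_{s,1/2,0}(0<L<1)=0$, contrary to (a).

By the claim and (10), $\Psi$ coincides with a rational function near each point of $(0,1)$. By analytic continuation it is a single rational function $R_1/R_2$, which we write in lowest terms. Fix $v$ with $Q_v\not\equiv0$. Equation (10) becomes the polynomial identity
$$Q_v(s)R_1(s_i)=P_{v,i}(s)R_2(s_i).$$
Each $R_2(s_i)$ therefore divides $Q_v$. These $K$ polynomials involve different variables, so they are pairwise coprime and $K\deg R_2\le n_-$. Hence $R_2$ is constant, and (10) gives $\deg\Psi\le n_-$. The identity extends to $0$ and $1$, where $\Psi$ is continuous. ∎

### A.5 Proof of Corollary 1

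For (i), suppose the coverage error tends to zero. Fix $K\ge1$ and apply Theorem 2 with $k=\lceil K\sqrt n\rceil$, which runs through all large integers. We obtain $\limsup_k kE_k(\Psi)\le CKe^{-cK}$, and we let $K\to\infty$. Conversely, in the Algorithm $\sqrt nE_k(\Psi)\asymp\sqrt N\,kE_k(\Psi)$. If $kE_k(\Psi)\to0$, Theorem 1 gives the result when $N\to\infty$ slowly enough.

For (ii) and (iii), use Theorem 1 with $N=\lceil\log^3n\rceil$, Theorem 2 with $k=\lceil\sqrt n\log^2n\rceil$, and T4. Part (iv) follows from Theorems 1(iii) and 3, since (1) implies the positivity condition in Theorem 3(a) for large $n$. Efficiency follows from Theorem 1(ii). ∎

### A.6 Proof of Theorem 4

Write $\Psi=\Psi^0+\Psi^1$, where $\Psi^1\in C^\infty[0,1]$ and $\Psi^0$ is supported in $[4d,1-4d]$ for some $d>0$. The index of $\Psi^0$ is also $\gamma$.

**Upper bound.** By (3) and T4, the contribution of $\Psi^1$ to $e_n$ decays faster than every power of $k$. Let $e(\vartheta)=(\Psi^0-\Psi^0_k)(\sin^2(\vartheta/2))$. This function is orthogonal to trigonometric polynomials of degree $k$. By T1 and T5, $\|e\|_{L^1}=O(k^{-g})$ for every $g<\gamma$.

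Choose an even, periodic, smooth cutoff $\chi$ that vanishes near $0$ and $\pi$ and equals one near the support of $\Psi^0(\sin^2(\vartheta/2))$. The convolution kernel is a rescaled Schwartz function, so $\|(1-\chi)e\|_\infty$ decays faster than every power of $k$.

On $(0,\pi)$, the angle corresponding to $H(Z^+)$ has density $\zeta(\vartheta)=\frac12\mathrm{ROC}'(\cos^2(\vartheta/2))\sin\vartheta$. Extend it evenly. On $\mathcal M_\beta$ we have $\|\chi\zeta\|_{\beta-1}\le C$, so $\chi\zeta$ is within $Ck^{1-\beta}$ of a trigonometric polynomial of degree $k$. This follows from T1, or is trivial if $\beta=1$. Orthogonality gives
$$\Big|\int e\,\chi\zeta\Big|\le Ck^{1-\beta-g}.$$
Thus $e_n=O(k^{1-\beta-g})$. For $g<\gamma$ with $\beta+g>2$, Theorem 1 yields an informative limit with error at most $n^{-(\beta+g-2)/2+o(1)}$.

**Lower bound.** Suppose an informative sequence has error $O(n^{-a})$ on $\mathcal M_\beta$, with $a>0$. Fix a noninteger $\kappa\in(0,1+2a)$.

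Let $H_s$ have density one on $[d,1-d]$, mass $2ds$ spread uniformly on $[-1,0]$, and mass $2d(1-s)$ spread uniformly on $[1,2]$. Then $H_s(z)=z+d(2s-1)$ on $[d,1-d]$. Take
$$G^*=r(z)\,dz+\Big(1-\int r\Big)G^0,$$
where $r\ge0$ is smooth, is supported in $[2d,1-2d]$, and has $\|r\|_{\beta-1}$ below a small constant. All pairs $(H_s,G_t)$ of A.3 then belong to $\mathcal M_\beta$, and
$$F(s)=\int\Psi(z+d(2s-1))\,r(z)\,dz .$$
Proposition 1 with $k=\lceil\sqrt n\log^2n\rceil$ gives $E_k(F)\le Ck^{-\kappa}$, uniformly in $r$.

Apply T4 and remove the smooth contribution of $\Psi^1$. A signed function $r$ of small norm supported in $[3d,1-3d]$ is the difference of two admissible ones, as one sees by adding a fixed bump. By linearity, every smooth $r$ supported there satisfies
$$\|f_r\|_{C^\kappa[-d/2,d/2]}\le C\|r\|_{\beta-1},\qquad f_r(x)=\int\Psi^0(z+x)r(z)\,dz .\tag{11}$$

Fix an integer $J>\kappa$. Let $K$ be an even smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,J$. Put $K_h=h^{-1}K(\cdot/h)$ and, for $h\le d/6$,
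$$D_h=(K_h+K_{2h})*(K_h-K_{2h})*\Psi^0 .$$
For $i\in\{0,J\}$, take $r=(K_h+K_{2h})^{(i)}*\operatorname{sign}(D_h^{(i)})$. It is supported in $[3d,1-3d]$, and $\|r\|_{\beta-1}\le Ch^{1-\beta-i}$. The kernel $K_h-K_{2h}$ annihilates polynomials of degree at most $J$, so (11) gives
$$\|D_h^{(i)}\|_{L^1}=\Big|\int(K_h-K_{2h})f_r\Big|\le Ch^{g-i},\qquad g=\kappa+1-\beta .$$

With $h_j=2^{-j}d/6$, the sum $\sum_{j\ge0}D_{h_j}$ telescopes to $\Psi^0$ minus a smooth compactly supported function. If $g>0$, it follows that
$$\|\nabla_t^J\Psi^0\|_{L^1}\le Ct^J+C\sum_j\min\{h_j^g,\ t^Jh_j^{g-J}\}=O(t^g).$$
Hence $\gamma\ge\kappa+1-\beta$, which is also true trivially if $g\le0$. Letting $\kappa\uparrow1+2a$ gives $a\le(\beta+\gamma-2)/2$. ∎
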